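\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cC}{\mathcal{C}}
\allowdisplaybreaks

\begin{document}
\title{Sparsity Limits of Continuous Packetized Predictive Control for Disturbed Plants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how sparse the packets of packetized predictive control can be when they depend continuously on the plant state. The plant is linear, reachable, single-input and subject to bounded disturbances, and a packet of length $N$ arrives at least every $N$ steps. We consider memoryless, continuous, piecewise affine packet laws that bring the state exponentially to a bounded set. The number of nonzero entries that such laws need depends on the arguments of the unstable eigenvalues. If $r$ of these arguments, counted with multiplicity, are rational multiples of $\pi$, then $r+1$ entries suffice for every $N$. In particular, one entry handles any number of unstable oscillations with irrational angles. Conversely, if $m$ distinct unstable eigenvalues have rational angles and a common modulus, then $m$ entries are necessary for large $N$. For second-order plants with two unstable eigenvalues, we find the exact number of entries needed for large $N$. We also show that, for large $N$, any law with a convex invariant body needs one entry per strictly unstable eigenvalue.
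\end{abstract}

\section{Introduction}
In packetized predictive control (PPC), the controller sends a sequence of tentative inputs, and the actuator plays this sequence from a buffer until a newer one arrives \cite{QN11}. The loop thereby survives bursts of data loss, at the price of longer packets. Sparse PPC reduces this price by making most entries of each packet zero \cite{NQO14}, in the spirit of maximum hands-off control \cite{NQN16}.

Barforooshan, Nagahara and \O stergaard \cite{BNO21} analyze two sparse PPC laws under bounded disturbances. The first solves an $\ell^2$-constrained $\ell^0$ problem and is in general discontinuous. The second solves an $\ell^1$-$\ell^2$ relaxation and is continuous and piecewise affine, as is usual for explicit predictive controllers \cite{BMDP02}. Both are shown to be practically stabilizing. However, the simulations in \cite{BNO21} show the continuous law losing sparsity as the disturbance grows. This raises a question. Can a continuous law keep its packets sparse at all amplitudes, and if so, how sparse?

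Analytical sparsity bounds are listed as future work in \cite{NQO14}, which also notes that it is hard to tell how many entries guarantee stability. Results on sparse controllability, such as \cite{JM21}, concern open-loop inputs and impose no regularity. Continuity is known to obstruct stabilization in other settings, through Brockett's condition and its variants \cite{B83,Z89,LB94}. We know of no such result, and of no matching construction, for sparse packets.

In this paper, we treat memoryless, continuous, piecewise affine laws for reachable single-input plants. We ask for a state bound of the type obtained in \cite{BNO21}: an exponentially decaying term, a constant, and a term proportional to the disturbance level. Let $s^*$ be the least number of nonzero entries with which this is possible for every horizon. Call an eigenvalue $\lambda$ unstable if $|\lambda|\ge1$, and say that it has a rational angle if $\arg\lambda\in\pi\mathbb Q$. Our main result is
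\begin{equation}\label{main}
m(A)\le s^*\le r(A)+1 .
\end{equation}
Here, $r(A)$ counts the unstable eigenvalues with rational angle, with multiplicity, and $m(A)$ is the largest number of distinct ones that share a modulus.

The first contribution is the lower bound. It combines the degree argument behind Brockett's condition with pathological sampling \cite{KHN63}, which the channel can impose through its dropouts. The second contribution is the upper bound, which depends neither on the horizon nor on the number of irrational oscillations. We use the phase of each oscillation as a clock and add the oscillations to the law one at a time. Mode-by-mode design is familiar from bounded control \cite{T92,SSY94}. The new element is a way of adding a mode that costs no further entry. The third contribution is the exact value of $s^*$ for second-order plants with two unstable eigenvalues, where a further obstruction appears. Finally, we show that for long horizons a convex invariant body forces one entry per strictly unstable eigenvalue. This covers the Lyapunov functions used in \cite{BNO21,NQO14}. The two sides of (\ref{main}) can be far apart, for instance when there are many real unstable eigenvalues, and we do not determine $s^*$ in that case.

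Section~II fixes the notation and Section~III states the problem. Sections~IV and V prove the two bounds in (\ref{main}). Section~VI treats second-order plants, Section~VII gives examples, and Section~VIII concludes.

\section{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the $\ell^1$ and $\ell^\infty$ norms, and $\|U\|_0$ for the number of nonzero entries of $U$. For a polynomial, $\|\cdot\|_0$ counts its nonzero coefficients. A map $U$ is \emph{homogeneous} if $U(tx)=tU(x)$ for all $t\ge0$. It is \emph{CPWA} if it is continuous and affine on each of finitely many polyhedra that cover its domain. CPWA maps are Lipschitz. A \emph{convex body} is a compact convex set with nonempty interior. The letter $C$ denotes constants that may change from line to line.

\section{Continuous PPC for Disturbed Linear Plants}
The plant is
\begin{equation}\label{plant}
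x(k+1)=Ax(k)+Bu(k)+w(k),
\end{equation}
with $x(k)\in\R^n$, $u(k)\in\R$, $\|w(k)\|\le W_m$, and $(A,B)$ reachable. A \emph{packet law} is a map $U=(u_0,\dots,u_{N-1}):\R^n\to\R^N$. It is \emph{$s$-sparse} if $\|U(x)\|_0\le s$ for every $x$. Packets are received at times $t_0<t_1<\cdots$, and the actuator applies $u(t_j+l)=u_l(x(t_j))$ for $0\le l<t_{j+1}-t_j$.

\begin{assumption}
We have $t_0=0$, and the gaps $t_{j+1}-t_j$ are arbitrary elements of $\{1,\dots,N\}$. We call the sequence of gaps a \emph{pattern}.
\end{assumption}

Without disturbances, a gap of length $i$ maps $x$ to
\begin{equation}\label{fi}
f^i(x)=A^ix+\sum_{l=0}^{i-1}A^{i-1-l}Bu_l(x).
\end{equation}

\begin{definition}
A packet law is \emph{stabilizing} if there are $C,c,\gamma\ge0$ and $\varphi\in(0,1)$ such that
\begin{equation}\label{iss}
\|x(k)\|\le C\varphi^k\|x(0)\|+c+\gamma W_m
\end{equation}
for all $k$, $x(0)$, $W_m$, patterns and disturbances.
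\end{definition}

The bounds derived in the proofs of \cite[Theorems 1 and 2]{BNO21} have this form. Let $s(N)$ be the least $s$ for which an $s$-sparse stabilizing CPWA law exists. Linear deadbeat packets give $s(N)\le n$, and truncating packets gives $s(N)\le s(N+1)$. Hence, $s(N)$ equals $s^*\triangleq\max_Ns(N)$ for all large $N$.

Let $\chi_u$ be the monic factor of the characteristic polynomial of $A$ that collects the unstable roots. Let $\chi_0$ be the monic factor of $\chi_u$ that collects the roots with rational angle, so that $r(A)=\deg\chi_0$. By reachability, every eigenvalue of $A$ has geometric multiplicity one. Therefore,
\begin{equation}\label{mA}
m(A)=\max_{q\in\mathbb N,\ \Lambda\ge1}\dim\ker(\Lambda I-A^q).
\end{equation}

The next two lemmas reduce both directions of the problem to homogeneous laws without disturbances.

\begin{lemma}\label{robust}
Let $U$ be Lipschitz, homogeneous and $s$-sparse. Suppose that $\inf_j\|x(t_j)\|=0$ along every undisturbed trajectory. Then $U$ is stabilizing with $c=0$. Moreover, there is a homogeneous $s$-sparse CPWA law that is stabilizing with $c=0$ for all plants in a neighborhood of $(A,B)$.
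\end{lemma}
\begin{proof}
The product of the unit sphere and the set of patterns is compact, and it is covered by the open sets $\{\|x(t_j)\|<1/2\}$. So every undisturbed trajectory halves its norm within a fixed number of receptions. By homogeneity, there is $J$ such that every composition of $J$ of the maps $f^i$ reduces norms by a factor of at least $4$.

Now add to each of these maps an error of norm at most $\epsilon\|x\|+CW_m$. Since the maps are Lipschitz, for small $\epsilon$ we get
\[
\|x(t_{j+J})\|\le\tfrac12\|x(t_j)\|+CW_m .
\]
This yields (\ref{iss}) with $c=0$. Such errors cover the disturbance, a small change of $(A,B)$, and a change of $U$ by a small multiple of $\|x\|$.

Finally, interpolate $U$ on a fine triangulation of the boundary of the unit cube and extend homogeneously. This gives a CPWA map within $\delta\|x\|_\infty$ of $U$ in each entry, for any given $\delta>0$. Soft-thresholding each entry at level $\delta\|x\|_\infty$ gives a CPWA map within $2\delta\|x\|_\infty$ of $U$ whose $l$-th entry vanishes wherever $u_l$ does.
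\end{proof}

\begin{lemma}\label{recession}
Let $U$ be a stabilizing CPWA law that is $s$-sparse outside a bounded set. Then $U^\infty(x)\triangleq\lim_{t\to\infty}U(tx)/t$ is Lipschitz, homogeneous and $s$-sparse. Its undisturbed trajectories satisfy $\|x(k)\|\le C\varphi^k\|x(0)\|$.
\end{lemma}
\begin{proof}
The limit exists because $t\mapsto U(tx)$ is eventually affine. The maps $U(t\,\cdot)/t$ share a Lipschitz constant, so they converge locally uniformly. The set of $s$-sparse vectors is closed. For the last claim, apply (\ref{iss}) to the initial state $tx(0)$ with $W_m=0$, divide by $t$, and let $t\to\infty$.
\end{proof}

\begin{remark}
The $\ell^1$-$\ell^2$ law of \cite{BNO21} minimizes $\|MU-Kx\|^2+\nu\|U\|_1$, where $M$ has full column rank. Its minimizer satisfies $\|2M^\top(MU-Kx)\|_\infty\le\nu$. Hence, $U^\infty$ is the plain least-squares packet for every $\nu$. This explains the loss of sparsity observed there for large disturbances.
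\end{remark}

\section{Lower Bounds on the Number of Entries}
We begin with the obstruction that is due to continuity.

\begin{theorem}\label{lower}
Let $U$ be a stabilizing CPWA law that is $s$-sparse outside a bounded set. Then, for every $q\in\mathbb N$ and every real $\Lambda\ge1$,
\begin{equation}\label{lb}
s\,\lceil q/N\rceil\ge\dim\ker(\Lambda I-A^q).
\end{equation}
In particular, $s^*\ge m(A)$.
\end{theorem}
\begin{proof}
Replace $U$ by $U^\infty$ as in Lemma~\ref{recession}. Choose $k=\lceil q/N\rceil$ admissible gaps with sum $q$, and let $G$ be the composition of the corresponding maps (\ref{fi}). Repeating these gaps is a pattern, so the iterates of $G$ tend to zero. As $G$ is homogeneous, $G(x)=\mu x$ is impossible for $x\ne0$ and $\mu\ge1$.

It follows that $\Lambda x-\theta G(x)\ne0$ for $x\ne0$ and $\theta\in[0,1]$. By compactness and homogeneity, $\|\Lambda x-\theta G(x)\|\ge c_0\|x\|$ with $c_0>0$ independent of $\theta$. Hence, on a large enough ball, the map $x\mapsto\Lambda x-G(x)$ has Brouwer degree one at any prescribed point. This map is therefore onto $\R^n$.

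On the other hand, $\Lambda x-G(x)$ equals $(\Lambda I-A^q)x$ plus a combination of at most $sk$ of the vectors $B,\dots,A^{q-1}B$. So its range lies in finitely many subspaces of dimension at most $\operatorname{rank}(\Lambda I-A^q)+sk$. One of them must be $\R^n$, which gives (\ref{lb}). The last claim follows from (\ref{mA}) by taking $N\ge q$.
\end{proof}

\begin{remark}
The obstruction concerns memoryless laws. A controller with a clock can act only at multiples of a period that is at least $N$ and is not pathological in the sense of \cite{KHN63}. It then needs one entry per packet. In the next section, the plant itself provides the clock.
\end{remark}

The second obstruction is due to convexity, and it applies to discontinuous laws as well.

\begin{proposition}\label{convex}
Let $A$ have $d\ge1$ eigenvalues of modulus greater than one, counted with multiplicity. There is $N_0$, depending only on $A$, with the following property. If $N\ge N_0$ and a packet law satisfies $f^i(\Omega)\subseteq\Omega$, $i=1,\dots,N$, for a convex body $\Omega$, then $\|U(x)\|_0\ge d$ for some $x\in\Omega$.
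\end{proposition}
\begin{proof}
Let $\Pi$ be the spectral projection for these $d$ eigenvalues, and let $\bar A$ be the restriction of $A$ to its range. The matrices $I,\dots,\bar A^{d-1}$ are a basis of the algebra generated by $\bar A$, and $\bar A^{-t}$ decays exponentially. Hence, $\bar A^{-t}=\sum_{j<d}c_j(t)\bar A^j$ with $\sum_j|c_j(t)|\le C\theta^t$ for some $\theta<1$.

Suppose that all packets on $\Omega$ have fewer than $d$ nonzero entries, and let $N>d^2$. For each support $S$ with $|S|<d$, choose a nonzero functional $\ell_S$ on the range of $\Pi$ that annihilates $\bar A^{-l-1}\Pi B$ for all $l\in S$. Normalize it so that $\max_\Omega|\ell_S\Pi x|=1$.

Let $x\in\Omega$, and let $S$ be the support of $U(x)$. The last $d^2$ entries of $U(x)$ contain $d$ consecutive zeros, starting at some index $t\ge N-d^2$. Thus,
\[
\ell_S\Pi x=\ell_S\bar A^{-t}\Pi f^t(x)=\sum_{j<d}c_j(t)\,\ell_S\Pi f^{t+j}(x),
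\]
and so $|\ell_S\Pi x|\le\epsilon\triangleq C\theta^{N-d^2}$. Therefore, $\Omega$ is covered by at most $(N+1)^{d-1}$ slabs $\{|\ell_S\Pi x|\le\epsilon\}$.

Take $N$ so large that $\epsilon<1$. After a change of sign, $\ell_S\Pi x^*=1$ for some $x^*\in\Omega$. The homothety with center $x^*$ and ratio $(1-\epsilon)/(1+\epsilon)$ maps $\Omega\cap\{\ell_S\Pi x\ge-\epsilon\}$ into $\Omega\cap\{\ell_S\Pi x\ge\epsilon\}$. So each slab contains a fraction at most $2n\epsilon$ of the volume of $\Omega$. This is a contradiction once $2n\epsilon(N+1)^{d-1}<1$.
\end{proof}

\begin{remark}
The analyses in \cite{BNO21,NQO14} use a quadratic form for the $\ell^0$ law and the convex value function for the $\ell^1$-$\ell^2$ law. Large sublevel sets of these functions are invariant convex bodies, so Proposition~\ref{convex} applies to both laws. That convex Lyapunov functions can be restrictive is known for switched systems \cite{BS08}.
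\end{remark}

\section{Continuous Laws with Few Entries}
We first control a single oscillation, written in a complex coordinate, by widely separated pulses.

\begin{lemma}\label{osc}
Let $|\lambda|\ge1$, and let $\alpha\triangleq\arg\lambda/\pi$ be irrational. Let $L\in\mathbb N$, and let $Z\subset\C\setminus\{0\}$ be finite. There are a closed double cone $\cC\subset\C$ and an odd homogeneous CPWA function $\kappa:\C\to\R$, vanishing outside $\cC$ and with $|\kappa(z)|\le|z|$, such that:
\begin{enumerate}
\item[(a)] $\R\subset\cC$, and $\lambda^j\cC\cap\cC=\{0\}$ for $1\le|j|\le L$.
\item[(b)] $z+\theta\kappa(z)\in\cC$ for $z\in\cC$ and $\theta\in[0,1]$.
\item[(c)] The recursion
\begin{equation}\label{rec}
z_{t+1}=\lambda(z_t+v_t),\qquad v_t=\kappa(z_t),
\end{equation}
reaches zero in a number of steps bounded independently of $z_0$.
\item[(d)] Take $z_0=0$ and $v_0=1$, and use $v_t=\kappa(z_t)$ for $t\ge1$. Then $Q(\zeta)\triangleq\sum_tv_t\zeta^{-t}$ has simple zeros at $\lambda$ and $\bar\lambda$, and no other zero in $Z$.
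\end{enumerate}
\end{lemma}
\begin{proof}
Let $\ell_k/q_k$ be the continued fraction convergents of $\alpha$, and put $\delta_k=q_k\alpha-\ell_k$. The $\delta_k$ alternate in sign, $|\delta_k|$ decreases to zero, and $q_k\ell_{k-1}-q_{k-1}\ell_k=\pm1$ \cite{K64}. Take $k$ large with $\delta_{k-1}>0$, and set
\[
q=q_{k-1},\quad q'=q_k-q_{k-1},\quad \delta=\delta_{k-1},\quad\delta'=\delta_k-\delta_{k-1}.
\]
Then $q$ and $q'$ are coprime and tend to infinity with $k$, and $\delta'<-\delta<0$. Define
\[
\cC=\{te^{-\mathrm i\pi\theta}:t\in\R,\ \delta'\le\theta\le\delta\}.
\]
Its boundary lines are $\R\lambda^{-q}$ and $\R\lambda^{-q'}$. Property (a) holds for large $k$, because $\cC$ shrinks to $\R$ and $\lambda^j\notin\R$ for $j\ne0$.

For $z\in\cC\setminus\R$, let $z+\kappa(z)$ be the point of $\partial\cC$ reached by moving horizontally towards the imaginary axis. Put $\kappa(z)=-z$ on $\R$ and $\kappa=0$ outside $\cC$. This function has the stated regularity, vanishes on $\partial\cC$, and satisfies (b).

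For all integers $j,\ell$, there are integers $a,b$ with $j=aq+bq'$ and $j\alpha-\ell=a\delta+b\delta'$. The latter number lies in $(\delta',\delta)$ only if $a,b\ge1$, or $a\le-1$ and $b\le0$, or $a=b=0$. Consequently,
\begin{equation}\label{noreturn}
\lambda^{-j}\notin\operatorname{int}\cC\quad\text{for }-q<j<q+q',\ j\ne0 .
\end{equation}
An irrational rotation brings every point into $\cC$ within a bounded time. The pulse $\kappa$ then moves the point onto $\R\lambda^{-q}$ or $\R\lambda^{-q'}$. By (\ref{noreturn}), no further pulse occurs until the point is real, and then it is cancelled. This proves (c).

In (d), (\ref{noreturn}) gives $v_t=0$ for $0<t<q$. The point $z_q=\lambda^q$ lies between $\R$ and $\R\lambda^{-q'}$. So it is moved onto the latter line and is cancelled at time $q+q'$. Hence, $Q$ has three terms and $Q(\lambda)=0$. With $\omega=\lambda/\zeta$, we can write
\[
Q(\zeta)=1-a\,e^{-\mathrm i\pi\delta_{k-1}}\omega^{q}-b\,e^{-\mathrm i\pi\delta_k}\omega^{q+q'}
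\]
for real $a,b$. The real and imaginary parts of $Q(\lambda)=0$ give $0<a<b$ and $1/2\le b\le2$ for large $k$. In particular, $\lambda Q'(\lambda)$ has positive real part, so the zeros at $\lambda,\bar\lambda$ are simple.

Fix $\zeta\in Z$. If $|\omega|<1$, then $Q(\zeta)\to1$ as $k\to\infty$. If $|\omega|>1$, then
\[
|Q(\zeta)|\ge b|\omega|^q(|\omega|^{q'}-1)-1\to\infty .
\]
Suppose that $|\omega|=1$ and $Q(\zeta)=0$. Only two ordered pairs of numbers with moduli $a,b$ have sum $1$, and they are conjugate. So $(\zeta^q,\zeta^{q+q'})$ equals $(\lambda^q,\lambda^{q+q'})$ or its conjugate. Since $q$ and $q'$ are coprime, $\zeta\in\{\lambda,\bar\lambda\}$.
\end{proof}

Fix $N$. For a monic real divisor $\chi$ of $\chi_u$, let $(A_\chi,B_\chi)$ denote multiplication by $\zeta$ on $\R[\zeta]/(\chi)$, together with the class of $1$. By reachability, this is a quotient of the plant. Our induction runs over these quotients and carries the following property.

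\begin{definition}\label{ext}
A law $U$ for $(A_\chi,B_\chi)$ is \emph{$s$-extendable} if it is odd, homogeneous, Lipschitz, $s$-sparse and stabilizing with $c=0$, and there is a finitely supported sequence $p=(p_t)_{t\ge0}$ with $p_0=1$ such that:
\begin{enumerate}
\item[(E1)] Any $N$ consecutive terms of $p$ include at most $s$ nonzero ones.
\item[(E2)] The response $\xi_t$ to the input $p$ from $\xi_0=0$ satisfies $U(\xi_t)=(p_t,\dots,p_{t+N-1})$ for all $t\ge1$.
\item[(E3)] At each root of $\chi_u$, the function $P(\zeta)\triangleq\sum_tp_t\zeta^{-t}$ vanishes to exactly the same order as $\chi$.
\end{enumerate}
\end{definition}

Thus, a unit pulse applied at rest triggers a response that does not depend on the pattern. This response returns the quotient to rest, but it leaves a trace in every mode that is still to be added. We use it as the input for the next mode.

\begin{lemma}\label{compose}
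Suppose that $\hat\chi=\chi\cdot(\zeta-\lambda)(\zeta-\bar\lambda)$ divides $\chi_u$, where $\arg\lambda/\pi$ is irrational. If $(A_\chi,B_\chi)$ has an $s$-extendable law, then so does $(A_{\hat\chi},B_{\hat\chi})$.
\end{lemma}
\begin{proof}
Write the larger system in coordinates $x=(y,z)$, $z\in\C$, as
\[
y^+=A_\chi y+B_\chi u,\qquad z^+=\lambda z+Gy+Hu,
\]
where $G$ and $H$ are real-linear. Let $(\xi_t,\eta_t)$ be its response to $p$ from the zero state. For large $t$, this response is $A_{\hat\chi}^{t-1}P(A_{\hat\chi})B_{\hat\chi}$. By (E3), it is nonzero and its $y$-component is zero.

Let $T\ge1$ be the first time with $\xi_T=0$. By (E2), $p_t=0$ and $\xi_t=0$ for $t\ge T$. After multiplying $z$ by a complex constant, we have $\eta_t=\lambda^t$ for $t\ge T$. As $\xi_i\ne0$ for $1\le i<T$, it follows that
\begin{equation}\label{eta}
|\eta_i-\lambda^i|\le C\|\xi_i\|,\qquad i\ge1 .
\end{equation}
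We will choose first $L\ge T+N$ large and then $\epsilon>0$ small. The constants in $C$ and $O(\cdot)$ depend on neither. Those in $C_L$ and $O_L(\cdot)$ may depend on $L$.

\emph{Step 1: the law.} Take $\cC$ and $\kappa$ from Lemma~\ref{osc}, with $Z$ the set of roots of $\chi_u$. Define
\[
h(z)=\sum_{j=0}^{N-1}|\kappa(\lambda^jz)|,\qquad
V_l(z)=\sum_{j=0}^{l}\kappa(\lambda^jz)\,p_{l-j}
\]
for $0\le l<N$. By (a), at most one $j$ contributes. So the packet $V(z)$ is a delayed multiple of $p$, and it is $s$-sparse by (E1). Put $\varrho=\|y\|/(\epsilon h(z))$, with $\varrho=\infty$ if $h(z)=0$, and
\begin{equation}\label{law}
\hat U(y,z)=\beta_1(\varrho)V(z)+\beta_2(\varrho)U(y).
\end{equation}
Here, $\beta_1$ equals $1$ on $[0,1]$ and $0$ on $[2,\infty]$, while $\beta_2$ equals $0$ on $[0,2]$ and $1$ on $[3,\infty]$. Both are affine in between.

Since $\beta_1\beta_2=0$, the law $\hat U$ is $s$-sparse. It is odd and homogeneous. It is also Lipschitz: the weights have local Lipschitz constants at most a multiple of $1/(\|y\|+h)$, and they multiply Lipschitz maps of size $O(\|y\|+h)$.

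Call a state \emph{active} if $\|y\|<3\epsilon h(z)$. At all other states, $\hat U=U(y)$. By (a), $h(\lambda^iz')=0$ whenever $z'\in\cC$ and $1\le i\le L-N$. For such $z'$ and $i$, real $v$ and complex $\Delta$, (\ref{eta}) gives
\begin{equation}\label{quiet}
h\big(\lambda^iz'+v(\eta_i-\lambda^i)+\Delta\big)\le C_L(\|v\xi_i\|+|\Delta|).
\end{equation}

\emph{Step 2: trajectories that start from $y=0$.} Let $(z_t,v_t)$ solve (\ref{rec}), or let it be the solution in (d). If $v_\tau\ne0$, then $z_\tau+v_\tau\in\cC$, so the next $L$ values of $v$ vanish. Apply the convolution $u=v*p$ from the state $(0,z_0)$. The state at time $t$ is
\[
x_t=(0,z_t)+\sum_{\tau<t}v_\tau\big(\xi_{t-\tau},\ \eta_{t-\tau}-\lambda^{t-\tau}\big),
\]
and at most one term of the sum is nonzero. We claim that $\hat U(x_t)$ lists the inputs $u$ at times $t,\dots,t+N-1$. In case (d), we claim this only for $t\ge1$.

Suppose that a term with index $\tau$ is nonzero, and put $i=t-\tau<T$. Then $z_t=\lambda^i(z_\tau+v_\tau)$, and (\ref{quiet}) gives $h\le C_L\|y\|$ at $x_t$. For small $\epsilon$, the state is not active. So $\hat U(x_t)=v_\tau U(\xi_i)$, and the claim follows from (E2) and $L\ge T+N$. If no term is nonzero, then $\hat U(x_t)=V(z_t)$, and the claim follows from the definition of $V$.

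In case (d), this shows that $\hat p\triangleq v*p$ satisfies (E2). It satisfies (E1), because its copies of $p$ start more than $T+N$ steps apart. It satisfies (E3), because its transform is $QP$.

In case (c), it shows that the closed loop takes every state $(0,z)$ to zero in bounded time, under every pattern. As $\hat U$ is Lipschitz, there are constants $J$ and $K$ such that every undisturbed trajectory obeys
\begin{equation}\label{reduce}
\|x(t_{j+J})\|\le K\|y(t_j)\|\quad\text{for all }j.
\end{equation}

\emph{Step 3: general trajectories.} Consider an undisturbed trajectory that is active at a reception time $t$, and put $e=\|y(t)\|$. Since $h(z(t))>0$, there is $\tau\in[t,t+N)$ with $z^\circ\triangleq\lambda^{\tau-t}z(t)\in\cC\setminus\{0\}$, and $e\le C\epsilon|z^\circ|$. We will show that $\|y\|\le e/2$ at the first active reception after $\tau$, if there is one.

First, we have
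\begin{equation}\label{before}
x(k)=(0,\lambda^{k-\tau}z^\circ)+O(e),\qquad t\le k\le\tau .
\end{equation}
Indeed, suppose that (\ref{before}) holds at a reception $k$. For small $\epsilon$, (a) implies $\lambda^jz(k)\notin\cC$ for all $0\le j<N$ other than $j=\tau-k$. So the entries of (\ref{law}) scheduled before time $\tau$ come from $U(y(k))$ alone and are $O(e)$. Induction over at most $N$ steps gives (\ref{before}).

Let $k_0$ be the last reception in $[t,\tau]$. Put $\tilde z=\lambda^{\tau-k_0}z(k_0)$ and $v=\beta_1\kappa(\tilde z)$, with $\beta_1$ evaluated at $x(k_0)$. If $v=0$, redefine $\tilde z=z^\circ$. In both cases, $\tilde z+v\in\cC$ by (b), and $x(\tau)=(0,\tilde z)+O(e)$. The packet received at $k_0$ schedules the input $vp_i+O(e)$ for time $\tau+i$.

Now let $i\ge1$, and suppose that no reception in $(\tau,\tau+i)$ is active. Then
\begin{align}
\|y(\tau+i)-v\xi_i\|&\le C\varphi^ie,\label{ytrack}\\
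z(\tau+i)&=\lambda^i\tilde z+v\eta_i+O_L(e)\quad\text{if }i\le L,\label{ztrack}
\end{align}
where $\varphi<1$ is the rate of $U$ in (\ref{iss}). To see this, note that the first reception at or after $\tau+T$ occurs before $\tau+T+N$. Until then, (E2) and the Lipschitz property of $U$ keep $y$ and $u$ within $O(e)$ of $v\xi$ and $vp$. Afterwards, $\xi$ and $p$ vanish, and $y$ and $u$ decay exponentially because $U$ is stabilizing. This gives (\ref{ytrack}), and integrating the equation for $z$ gives (\ref{ztrack}).

Let $\tau+i$ be the first active reception after $\tau$, and put $e'=\|y(\tau+i)\|$. If $i>L-N$, then $\xi_i=0$ and $e'\le C\varphi^{L-N}e$. We fix $L$ so that this is at most $e/2$. If $i\le L-N$, apply (\ref{quiet}) with $z'=\tilde z+v$. Together with (\ref{ytrack}) and (\ref{ztrack}), it gives
\[
e'<3\epsilon\,h(z(\tau+i))\le3\epsilon\,C_L(e'+e).
\]
For small $\epsilon$, this again yields $e'\le e/2$.

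If there are infinitely many active receptions, then $\|y\|$ is repeatedly halved along a subsequence of them. Otherwise, the law $U$ eventually acts alone and $y\to0$. In either case, $\inf_j\|y(t_j)\|=0$. By (\ref{reduce}) and Lemma~\ref{robust}, $\hat U$ is stabilizing with $c=0$.
\end{proof}

We can now state the upper bound.

\begin{theorem}\label{upper}
Let $(A,B)$ be reachable, and put
\[
s_0\triangleq\max\{r(A),\|\chi_0\|_0\}\le r(A)+1 .
\]
For every $N$, there is a homogeneous $s_0$-sparse CPWA law that satisfies (\ref{iss}) with $c=0$. The same law is stabilizing for all plants in a neighborhood of $(A,B)$.
\end{theorem}
\begin{proof}
We start from $\chi=\chi_0$. If $r=r(A)$ is zero, the quotient is trivial, and $U=0$ is $1$-extendable with $p=(1,0,0,\dots)$.

Otherwise, let $F$ be the deadbeat gain of $(A_\chi,B_\chi)$, and put $u_l(y)=F(A_\chi+B_\chi F)^ly$. This law is $r$-sparse and stabilizing. Let $p$ consist of a unit pulse followed by the deadbeat response, so that (E2) holds. This input is supported in $\{0,\dots,r\}$ and returns the state to zero at time $r+1$. Hence, $\zeta^rP(\zeta)=\chi_0(\zeta)$, which gives (E1) and (E3). So the law is $s_0$-extendable.

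Apply Lemma~\ref{compose} once for each quadratic factor of $\chi_u/\chi_0$, with multiplicity. This gives an $s_0$-extendable law for $\chi_u$. Compose it with the quotient map from $\R^n$. In the undisturbed loop, the unstable modes and the input decay exponentially, and hence so do the stable modes. Lemma~\ref{robust} completes the proof.
\end{proof}

\begin{corollary}\label{cor}
Let $(A,B)$ be reachable, with at least one unstable eigenvalue.
\begin{enumerate}
\item[(i)] If no unstable eigenvalue has a rational angle, then $s(N)=1$ for every $N$.
\item[(ii)] Suppose that $r=r(A)\ge1$ and that the roots of $\chi_0$ are simple and have a common modulus. Then $s^*\in\{r,r+1\}$. Moreover, $s^*=r$ if $\chi_0=\chi_u$ or if $\|\chi_0\|_0\le r$.
\end{enumerate}
Furthermore, for each $n$ and $N$, there is an open set of plants of full measure on which $s(N)$ is at most one plus the number of real unstable eigenvalues.
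\end{corollary}
\begin{proof}
Claims (i) and (ii) follow from Theorems~\ref{lower} and \ref{upper}. If $\chi_0=\chi_u$, we use deadbeat packets for the unstable modes. For almost every plant, the eigenvalues are simple and lie off the unit circle, and the powers $A^q$ have simple eigenvalues for all $q$. Then $r(A)$ is the number of real unstable eigenvalues. This number is locally constant, so the last claim follows from the neighborhood statement in Theorem~\ref{upper}.
\end{proof}

\begin{remark}
Consider plants whose $n$ eigenvalues are simple, nonreal, and of a common modulus $\rho>1$. Corollary~\ref{cor} gives $s^*=1$ for almost all angles and $s^*=n$ for a dense set of angles. By Proposition~\ref{convex}, for large $N$ the one-entry laws have no invariant convex body.
\end{remark}

\begin{remark}
The example in \cite{BNO21} is drawn with independent standard normal entries. In this ensemble, the expected number of real eigenvalues is asymptotic to $\sqrt{2n/\pi}$ \cite{EKS94}, so the expectation of $s^*$ is $O(\sqrt n)$. By the circular law \cite{Bai97}, a fraction tending to one of the eigenvalues is strictly unstable. For long horizons, a law with an invariant convex body therefore needs nearly $n$ entries.
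\end{remark}

\begin{remark}
Theorem~\ref{upper} bounds the sparsity only. Its laws leave unstable modes uncontrolled for long periods, so $C$ and $\gamma$ in (\ref{iss}) can be very large and the neighborhood very small. We make no claim that these laws perform well.
\end{remark}

\section{Second-Order Plants}
For two unstable modes, we can close the gap in (\ref{main}). The result shows that neither bound is always attained.

\begin{theorem}\label{two}
Let $n=2$, let $(A,B)$ be reachable, and let both eigenvalues be unstable. Then $s^*=1$ if the eigenvalues are nonreal with irrational angle, or real with $\det A>0$. In all other cases, $s^*=2$. If $\det A<0$, then already $s(2)=2$.
\end{theorem}
\begin{proof}
Nonreal eigenvalues are covered by Corollary~\ref{cor}. For real ones, put $b_j=A^{-j-1}B$, so that $f^i(x)=A^i(x+\sum_{l<i}u_lb_l)$.

\emph{Case $\det A>0$.} If an odd law $(u_l)$ is stabilizing for $(A,B)$, then $((-1)^{l+1}u_l)$ is stabilizing for $(-A,B)$. So we may assume that the eigenvalues are positive. A suitable left eigenvector is then positive on all $b_j$, and $\det(b_j,b_{j+1})$ has constant sign. Hence, the $b_j$, $j\in\mathbb Z$, turn strictly monotonically inside an open half-plane. Let $K_j$ be the cone spanned by $b_j$ and $b_{j+1}$, so that $AK_j=K_{j-1}$.

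For $x=\alpha b_j+\beta b_{j+1}\in K_j$ with $0\le j<N$, set
\[
u_j=-\max\{\alpha-\beta,0\},\qquad u_{j+1}=-\max\{\beta-\alpha,0\},
\]
omitting $u_{j+1}$ if $j+1=N$. All other entries are zero, and we extend oddly to $-K_j$. For all remaining $x$, use only $u_0$, chosen so that $x+u_0b_0\in\R b_N$. These definitions agree on the lines $\R b_0,\dots,\R b_N$. So the law is CPWA and $1$-sparse.

A state on $\R b_j$ with $0\le j<N$ reaches zero within $j+1$ steps, under every pattern. A state outside the cones $\pm K_0,\dots,\pm K_{N-1}$ is on such a line at the next reception. A state in $\pm K_j$ is mapped by $f^i$ into $\pm K_{j-i}$, so it eventually falls under one of the previous two cases. Lemma~\ref{robust} gives $s(N)=1$.

\emph{Case $\det A<0$.} Choose coordinates with $A=\operatorname{diag}(\lambda_1,\lambda_2)$ and $b_0=(1,1)^\top$, and put $\Lambda_i=\lambda_i^2$. If $\Lambda_1=\Lambda_2$, apply Theorem~\ref{lower} with $q=2$. So assume $\Lambda_1>\Lambda_2\ge1$, and suppose that $s(2)=1$. By Lemma~\ref{recession}, there is a continuous homogeneous $1$-sparse law whose undisturbed trajectories tend to zero. For this law,
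\begin{equation}\label{noray}
f^i(x)\ne\mu x\qquad(x\ne0,\ \mu\ge1,\ i=1,2).
\end{equation}

Fix $\sigma=\pm1$. By (\ref{noray}), the packet at $(\sigma,0)^\top$ has a nonzero entry $u_j$. Put $\sigma'=\sigma\operatorname{sgn}(\lambda_1^j)$, and define for $\mu\ge\Lambda_2$
\begin{align*}
x(\mu)&=\sigma'\big(\lambda_1^{-j}\Lambda_1(\mu-\Lambda_2),\ \lambda_2^{-j}\Lambda_2(\mu-\Lambda_1)\big)^\top,\\
v(\mu)&=(\mu-\Lambda_1)(\mu-\Lambda_2).
\end{align*}
Then $A^2(x(\mu)+\sigma'v(\mu)b_j)=\mu x(\mu)$.

We claim that $\sigma'u_j(x(\mu))\ne v(\mu)$ for $\mu>\Lambda_2$. At $\mu=\Lambda_1$, this holds by the choice of $j$. At any other $\mu$, equality would make $u_j$ the only nonzero entry, contradicting (\ref{noray}). Since $u_j(x(\mu))=O(\mu)$ and $v$ is quadratic, continuity gives $\sigma'u_j(x(\mu))<v(\mu)$ for all $\mu>\Lambda_2$.

In particular, $u_j(x(\mu))\ne0$ on $(\Lambda_2,\Lambda_1]$. The other entry vanishes there, and by continuity also at $\Lambda_2$. One endpoint of the arc $x([\Lambda_2,\Lambda_1])$ is an eigenvector for the positive eigenvalue, where $u_0\ne0$ by (\ref{noray}). Hence, $j=0$.

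The arcs for $\sigma=\pm1$ cover all directions of $D=\{x:x_1x_2\le0\}$. So $u_1=0$ on $D$. For $x\in D$, the point $y=x+u_0(x)b_0$ satisfies
\[
\|y\|_1\ge|y_1-y_2|=|x_1-x_2|=\|x\|_1 .
\]
As $\lambda_1\lambda_2<0$, one of $f^1(x)=Ay$ and $f^2(x)=A^2y$ lies in $D$, and neither is shorter than $y$. So some pattern keeps $\|x(t_j)\|_1$ from decreasing, which is a contradiction.
\end{proof}

\section{Examples}
First, consider the plant $z^+=\lambda(z+u)$ with $\lambda=2+\mathrm i$ and $N=7$. The number $\lambda/\bar\lambda=(3+4\mathrm i)/5$ is not an algebraic integer, so the angle is irrational. The convergents $1/7$ and $4/27$ give $q=7$ and $q'=20$ in Lemma~\ref{osc}. The cone $\cC$ then extends from about $-5.96^\circ$ to $8.70^\circ$. Multiplication by $\lambda,\dots,\lambda^6$ turns a line by more than $20^\circ$ modulo $180^\circ$. So the law $u_l(z)=\kappa(\lambda^lz)$ has at most one nonzero entry. Without disturbances, it takes every state to zero with at most two pulses, under every pattern. If the angle is changed to $\pi/3$, then $A^6=125I$, and Theorem~\ref{lower} gives $s(7)=2$.

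Next, let $A$ have characteristic polynomial $\zeta^n-\rho^n$ with $\rho>1$, and let $N=n$. Theorem~\ref{lower} shows that every stabilizing CPWA law sends completely dense packets at arbitrarily large states. Continuity is responsible for this. Write $x=\sum_{l<n}y_lb_l$, and let the packet cancel only the first nonzero coefficient. Since $A$ shifts the coefficients cyclically, this discontinuous one-entry law takes the undisturbed plant to zero in bounded time under every pattern.

\section{Conclusion}
We have studied the sparsity of memoryless, continuous, piecewise affine packet laws for disturbed single-input plants under bounded dropouts. Unstable oscillations with irrational angles cost at most one entry in total. For long horizons, distinct unstable eigenvalues with rational angles and a common modulus cost one entry each. The loss of sparsity of $\ell^1$-$\ell^2$ PPC at large amplitudes is therefore not forced by continuity in general, although it cannot be avoided for some plants. Two questions remain open. One is whether $s^*$ can grow with the number of real unstable eigenvalues of distinct moduli. The other is how small the disturbance gain of a sparsest continuous law can be.

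\end{document}
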